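# IDENTICAL DISTRIBUTIONS MAXIMIZE THE MEAN MATCHING COST, AND NEARLY MAXIMIZE THE PROHOROV TAILS, OF INDEPENDENT SAMPLES WITH GIVEN AVERAGE MEASURES

Claude

*Autonomous unpublished manuscript*

Take two samples of size $n$ in a separable metric space, with all points independent but arbitrarily distributed. Replacing a sample by an i.i.d. sample from its average measure cannot decrease the mean or the positive exponential moments of the optimal matching cost, for any nonnegative Borel cost. If the Prohorov distance between the samples exceeds a given level with probability $\alpha$ after the replacement, it exceeds the same level with probability at most $\alpha+C\alpha^2$ before it. The constant $C$ is absolute, and the order $\alpha^2$ is optimal. When both samples are replaced, the error term can be dropped if both average measures are the invariant measure of a compact homogeneous space. It can also be dropped for Smirnov's statistic if the two average measures agree. Three examples show the limits of these results.

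AMS Subj. Class.: 60E15, 60B10, 62G30

Keywords: average measure, optimal matching, Prohorov metric, Lorentzian polynomial

## 1. The theorems

Fix a separable metric space $(S,d)$ and an integer $n\ge1$. Let $X_1,\dots,X_n,Y_1,\dots,Y_n$ be independent random points of $S$ with arbitrary laws $P_1,\dots,P_n,Q_1,\dots,Q_n$. The empirical and average measures of the first sample are

$$\mathbb P_n=\frac1n\sum_i\delta_{X_i},\qquad \bar P_n=\frac1n\sum_iP_i,$$

and those of the second are $\mathbb Q_n$ and $\bar Q_n$. Let $X^*$ and $Y^*$ be i.i.d. samples of size $n$ from $\bar P_n$ and $\bar Q_n$, with empirical measures $\mathbb P_n^*$ and $\mathbb Q_n^*$. The four samples are independent.

For a Borel function $c:S\times S\to[0,\infty)$, the matching cost and the bottleneck distance are

$$T_c(\mathbb P_n,\mathbb Q_n)=\min_\pi\frac1n\sum_ic(X_i,Y_{\pi(i)}),\qquad W_\infty(\mathbb P_n,\mathbb Q_n)=\min_\pi\max_i d(X_i,Y_{\pi(i)}),$$

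where $\pi$ runs over permutations. The Prohorov and bounded-Lipschitz metrics are

$$\rho(P,Q)=\inf\{\varepsilon>0:P(A)\le Q(A^\varepsilon)+\varepsilon\text{ for Borel }A\},$$

$$\beta(P,Q)=\sup\Big\{\int f\,\mathrm d(P-Q):\|f\|_\infty\le1,\ \|f\|_{\rm L}\le1\Big\},$$

where $A^\varepsilon$ is the open $\varepsilon$-neighbourhood of $A$. By Kantorovich–Rubinstein duality, $\beta(\mathbb P_n,\mathbb Q_n)$ is the matching cost for $c=\min(d,2)$. This $\beta$ lies between the version used in [16] and twice that version.

For i.i.d. samples the size of these distances has been studied since Dudley [8], and in important cases it is known precisely [1, 2, 13]. For differing laws, Wellner [16] proved that $\rho(\mathbb P_n,\bar P_n)$ and $\beta(\mathbb P_n,\bar P_n)$ tend to zero almost surely when the average measures are tight. Bobkov and Ledoux [5] extended the i.i.d. upper rates for matching in a cube to differing laws. Poissonization compares the two settings in general, but it loses a constant factor in the distance, so it preserves neither sharp constants nor tail probabilities.

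We ask whether differing laws can cost anything at all. Hoeffding [12] answered this for a two-point space, but his convex ordering does not extend to general sums [4]. On the line, Bretagnolle [7] transferred the exponential bound for the Kolmogorov–Smirnov statistic at the price of a factor $e$; see [15, Ch. 25]. Barber and Samworth [3, Th. 4] obtained the bound $\alpha+2\alpha^2$ for one particular event on the line, the rejection region of Simes' test.

In a general space the relevant structure is an exchange property. Encode two finite lists $x,y$ of any common length by the signed measure $\mu=\sum\delta_{x_i}-\sum\delta_{y_j}$, with the two lists placed in disjoint copies of $S$. Let $\varphi$ be a function from such measures to $[0,\infty]$ which is Borel in $(x,y)$. It is *M-convex* [14] if, whenever $\varphi(\mu),\varphi(\nu)<\infty$ and $\mu\{a\}>\nu\{a\}$, there is a point $b$ with $\mu\{b\}<\nu\{b\}$ and

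$$\varphi(\mu-\delta_a+\delta_b)+\varphi(\nu+\delta_a-\delta_b)\le\varphi(\mu)+\varphi(\nu).\tag{1}$$

If such a $\varphi$ takes only the values $0$ and $\infty$, we call $\{(x,y)\in S^n\times S^n:\varphi=0\}$ an *exchange set*.

**Theorem 1.** *For every Borel cost $c\ge0$,*

$$\mathbf E\,T_c(\mathbb P_n,\mathbb Q_n)\le\mathbf E\,T_c(\mathbb P_n^*,\mathbb Q_n)\le\mathbf E\,T_c(\mathbb P_n^*,\mathbb Q_n^*).$$

*The same inequalities hold with $\exp(\gamma T_c)$ in place of $T_c$, for every $\gamma>0$.*

**Theorem 2.** *There is an absolute constant $C$ such that, for every $t\ge0$,*

$$\mathbf P\{\rho(\mathbb P_n,\mathbb Q_n)>t\}\le\alpha+C\alpha^2,$$

*where $\alpha$ is either $\mathbf P\{\rho(\mathbb P_n^*,\mathbb Q_n)>t\}$ or $\mathbf P\{\rho(\mathbb P_n^*,\mathbb Q_n^*)>t\}$. The event $\{\rho>t\}$ may be replaced throughout by $\{W_\infty>t\}$, or by the complement of any exchange set.*

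**Theorem 3.** (a) *Suppose that $S$ is compact, that its isometries act transitively, and that $\bar P_n$ and $\bar Q_n$ both equal the invariant probability measure. Then, for all $t\ge0$,*

$$\mathbf P\{\rho(\mathbb P_n,\mathbb Q_n)>t\}\le\mathbf P\{\rho(\mathbb P_n^*,\mathbb Q_n^*)>t\},$$

*and likewise for $W_\infty$.*

(b) *Suppose that $S=\mathbb R$ and $\bar P_n=\bar Q_n$, and let $D_n=\sup_u|(\mathbb P_n-\mathbb Q_n)(-\infty,u]|$. Then, for every integer $k\ge1$,*

$$\mathbf P\{nD_n\ge k\}\le2\binom{2n}{n}^{-1}\sum_{j\ge1}(-1)^{j-1}\binom{2n}{n-jk}.$$

The right side in (b) is the exact probability for two i.i.d. samples from one continuous law [9].

We begin the proofs with a standard fact about network flows [14].

**Lemma 1.** *The total matching cost $\min_\pi\sum_ic(x_i,y_{\pi(i)})$ is M-convex. The sets $\{\rho\le t\}$, $\{W_\infty\le t\}$ and $\{nD_n\le k\}$ are exchange sets.*

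**Proof.** By the defect form of Hall's theorem, $\rho\le t$ if and only if some matching has at most $k=\lfloor nt\rfloor$ pairs at distance greater than $t$. The condition $W_\infty\le t$ is the same with $k=0$. Keeping $k$ fixed, we impose this condition on lists of any common length. For $D_n$ we require that the counts of the two lists in every half-line $(-\infty,u]$ differ by at most $k$.

Restrict attention to a finite set $E$ carrying $\mu$ and $\nu$. In each case $\varphi(\mu)$ is the least cost of an integer flow in a fixed network, with net outflow $\mu\{a\}$ at $a\in E$ and zero at all other nodes:

- For the matching cost, use the complete bipartite network with costs $c$.
- For $\rho$ and $W_\infty$, use free arcs between pairs at distance at most $t$, and one free detour of capacity $k$ open to all pairs.
- For $D_n$, attach each point to its location on the line, and join consecutive locations in both directions by free arcs of capacity $k$.

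Let $f,f'$ be optimal flows for $\mu,\nu$, and let $\mu\{a\}>\nu\{a\}$. Decomposing $f-f'$ into paths and cycles gives a simple path from $a$ to some $b$ with $\mu\{b\}<\nu\{b\}$. The path uses arcs forwards only where $f>f'$, and backwards only where $f<f'$. Subtract its unit flow from $f$ and add it to $f'$. On every arc the new flows lie between $f$ and $f'$, so they are feasible. Their total cost is unchanged, which gives (1). ∎

Call a symmetric $n$-linear form $V$ on finite signed measures *admissible* if $0\le V\le1$ on probability measures and

$$V(\xi,\xi,\mu_3,\dots,\mu_n)\,V(\mu,\mu,\mu_3,\dots,\mu_n)\le V(\xi,\mu,\mu_3,\dots,\mu_n)^2\tag{2}$$

for all signed $\xi$ and nonnegative $\mu,\mu_3,\dots,\mu_n$. We write $\mu^k$ for an argument repeated $k$ times.

**Lemma 2.** *If $\varphi$ is M-convex, then for any probability measures $Q_1,\dots,Q_n$ the form*

$$V(\mu_1,\dots,\mu_n)=\int e^{-\varphi(x,y)}\prod_i\mu_i(\mathrm dx_i)\prod_jQ_j(\mathrm dy_j)$$

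*is admissible. The same holds with the roles of the samples exchanged.*

**Proof.** Let $N$ be the linear map on polynomials with $N(w^\kappa)=w^\kappa/\kappa!$. We use the following results of Brändén and Huh [6] on Lorentzian polynomials, a class which contains all linear forms with nonnegative coefficients.

- If $\varphi$ is an M-convex function on the nonnegative integer vectors with a given sum, then $N(\sum_\kappa e^{-\varphi(\kappa)}w^\kappa)$ is Lorentzian [6, Th. 3.14].
- If $N(g)$ and $N(h)$ are Lorentzian, so is $N(gh)$ [6, Coroll. 3.8].
- Derivatives of Lorentzian polynomials in nonnegative directions are Lorentzian, and the Hessian of a Lorentzian quadratic has at most one positive eigenvalue [6, Sect. 2].

Suppose first that all the measures are carried by a finite subset $E$ of the two copies of $S$. Put

$$g(w)=\Big(\sum_\nu e^{-\varphi(\nu)}w^{\nu+n\mathbf 1}\Big)\prod_{j=1}^n\sum_{a\in E}Q_j\{a\}w_a .$$

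Here $\nu$ runs over the encoded pairs on $E$ with $|\nu\{a\}|\le n$ for all $a$, and each $Q_j$ lives on the second copy. Restriction to this box preserves (1). Hence $N(g)$ is Lorentzian, and so is $f=\partial^{n\mathbf 1}N(g)$.

The coefficient of $w^{n\mathbf 1}w_{x_1}\cdots w_{x_n}$ in $g$ is $V(\delta_{x_1},\dots,\delta_{x_n})$. Therefore $V(\mu_1,\dots,\mu_n)=\partial_{\mu_1}\cdots\partial_{\mu_n}f$. So $V(\cdot,\cdot,\mu_3,\dots,\mu_n)$ has at most one positive eigenvalue, which gives (2).

In general, replace each measure involved, including the positive and negative parts of $\xi$, by its total mass times the empirical measure of a large sample from its normalization. The three values of $V$ in (2) become linear combinations of V-statistics with a bounded kernel. They converge in probability to the original values, so (2) persists.

The last assertion holds because (1) is preserved under $\mu\mapsto-\mu$. ∎

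**Proof of Theorem 1.** By monotone convergence we may assume that $c$ is bounded. Let $\varphi$ be the total matching cost. Fix all points except $x_1,x_2$, and write $h(x_1,x_2)$ for $\varphi$. Apply (2) to $\varepsilon\varphi$, with $\xi$ of total mass zero and $\mu$ a probability measure. The right side is $O(\varepsilon^2)$, and the left side is $-\varepsilon\iint h\,\mathrm d\xi\,\mathrm d\xi+O(\varepsilon^2)$. Thus

$$\iint h\,\mathrm d\xi\,\mathrm d\xi\ge0\qquad\text{if }\xi(S)=0.\tag{3}$$

(This also reflects the tree structure of M-convex Hessians found in [11].)

For a fixed point $o$, the kernel $h(a,b)-h(a,o)-h(o,b)+h(o,o)$ is therefore positive semidefinite. By Schur's product theorem, so is $e^{\gamma h/n}$. The sampling argument above then gives (3) for $e^{\gamma h/n}$ as well.

We finish with the averaging argument of [12, 4]. Let $F$ be $T_c$ or $e^{\gamma T_c}$. Conditionally on the other points, replacing both $P_1$ and $P_2$ by their mean changes the expectation of $F$ by

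$$\tfrac14\iint F\,\mathrm d(P_1-P_2)\,\mathrm d(P_1-P_2)\ge0.$$

Consider the doubly stochastic matrices $(a_{ij})$ for which the laws $\sum_ja_{ij}P_j$ give $\mathbf EF$ at least its original value. They form a nonempty compact set, which is closed under averaging two rows. A member minimizing $\sum a_{ij}^2$ must have equal rows, so all its entries are $1/n$. This proves the first inequality, and the second follows by symmetry. ∎

Tail probabilities need a different argument, since an indicator need not satisfy (3). For nonnegative measures put $a_k=V(\mu^k,\nu^{m-k},\mu_{m+1},\dots,\mu_n)$, $0\le k\le m$. If $V$ is admissible and $a_0>0$, then

$$a_k\le a_0(a_1/a_0)^k.\tag{4}$$

Indeed, with $\mu+\varepsilon\nu$ in place of $\mu$ the sequence is positive, and it is log-concave by (2). Now let $\varepsilon\downarrow0$.

The next lemma is Gurvits' capacity inequality [10, Th. 3.5]. We include its short proof.

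**Lemma 3.** *Let $V$ be admissible and put $P_\lambda=n^{-1}\sum_i\lambda_iP_i$. Then*

$$V(P_1,\dots,P_n)\ge\inf\Big\{V(P_\lambda^n):\lambda_i>0,\ \prod_i\lambda_i=1\Big\}.$$

**Proof.** We may assume $V(\bar P_n^n)>0$. Replacing each $P_i$ by $P_i+\varepsilon\bar P_n$ changes the left side by $O(\varepsilon)$ and does not decrease the right side. So we may assume that all the values below are positive.

Start with $\lambda_1=1$. Suppose that $R=k^{-1}\sum_{i\le k}\lambda_iP_i$ satisfies

$$V(R^k,P_{k+1},\dots,P_n)\le\lambda_1\cdots\lambda_kV(P_1,\dots,P_n).$$

Let $a_j=V(P_{k+1}^j,R^{k+1-j},P_{k+2},\dots,P_n)$ and $\lambda_{k+1}=a_0/a_1$. The left side for $k+1$ is a convex combination of the numbers $a_j\lambda_{k+1}^j$. By (4), each is at most $a_0=\lambda_{k+1}a_1$. So the inequality holds for $k+1$. At $k=n$, rescale $\lambda$ to have product one. ∎

The main step is to control this infimum to second order, uniformly in $n$.

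**Lemma 4.** *There is an absolute constant $C$ such that every admissible $V$ satisfies*

$$1-V(P_1,\dots,P_n)\le\alpha+C\alpha^2,\qquad\text{where }\alpha=1-V(\bar P_n^n).$$

**Proof.** All implied constants are absolute. We may assume $\alpha\le\alpha_0$ for a small absolute $\alpha_0$, by taking $C\ge\alpha_0^{-2}$. Let $J_1,\dots,J_n$ be independent and uniform on $\{1,\dots,n\}$, and put

$$K_i=\#\{l:J_l=i\},\qquad\psi=1-V(P_{J_1},\dots,P_{J_n}).$$

Then $0\le\psi\le1$ and $\mathbf E\psi=\alpha$. Write $\bar P_{-i}$ for the average of the laws other than $P_i$.

We use induction on $n$, the case $n=1$ being trivial. We have $\mathbf E[\psi\mid K_i=1]=1-V(P_i,\bar P_{-i}^{\,n-1})$. If this is at most $\alpha$ for some $i$, apply the induction hypothesis to the admissible form $V(P_i,\cdot,\dots,\cdot)$. We may therefore assume that

$$\mathbf E[\psi\mid K_i=1]>\alpha\qquad\text{for every }i.\tag{5}$$

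The induction hypothesis is not used again, so $C$ will not grow with $n$.

*Step 1: one index.* Fix $i$, write $K=K_i$, and set

$$u_k=\mathbf E[1-\psi\mid K=k]=V(P_i^k,\bar P_{-i}^{\,n-k}),\qquad s_i=u_0-u_1,\qquad r=u_1/u_0 .$$

The events $K=0$ and $K=1$ each have probability at least $1/4$. Hence $u_0,u_1\ge1-4\alpha$, $|s_i|\le4\alpha$ and $r\le2$. By (4), $g_k=u_0r^k-u_k$ lies in $[0,2^k]$. By (5), $\mathbf Eu_K>u_1$, so

$$\mathbf Eg_K\le u_0e^{r-1}-u_1\le u_0(r-1)^2\le2s_i^2 .$$

Since $\mathbf P\{K=2\}\ge1/(2e)$, it follows that

$$u_2-2u_1+u_0=u_0(r-1)^2-g_2=O(s_i^2).\tag{6}$$

Next, $|u_k-u_0|\le k2^k|s_i|+g_k$, and the Cauchy–Schwarz inequality gives

$$\mathbf E[g_K(1+K^2)]\le(\mathbf Eg_K)^{1/2}\big(\mathbf E[2^K(1+K^2)^2]\big)^{1/2}=O(|s_i|).$$

Thus $\mathbf E[|u_K-u_0|(1+K^2)]=O(|s_i|)$. As $\mathbf EK=1$, we obtain

$$\mathbf E[\psi(K_i-1)]=O(|s_i|),\qquad\mathbf E[\psi(1+K_i^2)]=O(\alpha).\tag{7}$$

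Steps 2 and 3 will show that

$$\sum_is_i^2=O(\alpha^2).\tag{8}$$

This is already clear for $n=2$, so in those steps we take $n\ge3$.

*Step 2: two indices.* Fix $i\ne j$ and let $R$ be the average of the other $n-2$ laws. For $0\le\tau\le\tau_1=1/(n-1)$ put

$$\xi=P_i-R,\qquad\zeta=P_j-R,\qquad R_\tau=R+\tau\zeta,\qquad B_\tau(\cdot,\cdot)=V(\cdot,\cdot,R_\tau^{n-2}).$$

Note that $R_{\tau_1}=\bar P_{-i}$. With $\eta_i=(s_i^2+\alpha/n)^{1/2}$, we claim that

$$B_0(\xi,\zeta)=O(\eta_i\eta_j).\tag{9}$$

Choose $\mu,\nu$ from the list $P_i,P_j,R$, taking $P_i$ exactly $a$ times and $P_j$ exactly $b$ times. Then

$$1-B_\tau(\mu,\nu)=\sum_l\binom{n-2}{l}\tau^l(1-\tau)^{n-2-l}\,\mathbf E[\psi\mid K_i=a,\ K_j=b+l].$$

The multinomial formula and $(1-2/n)^n\ge1/27$ give

$$\mathbf P\{K_i=a,\ K_j=b+l\}\ge\frac2{81}\,\frac{l!}{a!\,(b+l)!}\binom{n-2}{l}n^{-l}.$$

Since $(n\tau)^l\le e$, each weight in the sum is at most $O(1+(b+l)^2)$ times this probability. By (7) for the index $j$,

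$$B_\tau(\mu,\nu)=1-O(\alpha).\tag{10}$$

This extends to convex combinations of $P_i,P_j,R$, on which we may therefore assume $B_\tau\ge1/2$. It also shows that $B_\tau=O(\alpha)$ when one or both of these arguments are replaced by $\xi$ or $\zeta$.

We have $P_i-R_{\tau_1}=\xi-\tau_1\zeta$, and hence

$$-s_i=B_{\tau_1}(\xi-\tau_1\zeta,R_{\tau_1}),\qquad u_2-2u_1+u_0=B_{\tau_1}(\xi-\tau_1\zeta,\xi-\tau_1\zeta).$$

So (6) and (10) imply

$$B_{\tau_1}(\xi,R_{\tau_1})=O(\eta_i),\qquad B_{\tau_1}(\xi,\xi)=O(\eta_i^2).\tag{11}$$

We now carry these estimates from $\tau_1$ to $0$. Let

$$M=\max_\tau\{|B_\tau(\xi,R_\tau)|+|B_\tau(\xi,\zeta)|\}.$$

Since $P_j=R_\tau+(1-\tau)\zeta$, we have $|B_\tau(\xi,P_j)|\le M$. Two applications of (2) with $\mu=R_\tau$ give

$$B_\tau(\xi,\xi)\le2M^2,\qquad V(\xi,\xi,P_j,R_\tau^{n-3})\le\frac{B_\tau(\xi,P_j)^2}{B_\tau(R_\tau,P_j)}\le2M^2.$$

Thus $G(\tau)=2M^2-B_\tau(\xi,\xi)$ is nonnegative, and

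$$G'(\tau)=-\frac{n-2}{1-\tau}\big[V(\xi,\xi,P_j,R_\tau^{n-3})-B_\tau(\xi,\xi)\big]\ge-(n-1)G(\tau).$$

Therefore $G(\tau)\le eG(\tau_1)=O(M^2+\eta_i^2)$.

By (2), the form

$$H_\tau(z,z')=\frac{B_\tau(z,R_\tau)B_\tau(z',R_\tau)}{B_\tau(R_\tau,R_\tau)}-B_\tau(z,z')$$

is positive semidefinite. Consequently

$$|B_\tau(\xi,\zeta)|\le2|B_\tau(\xi,R_\tau)B_\tau(\zeta,R_\tau)|+\big(H_\tau(\xi,\xi)H_\tau(\zeta,\zeta)\big)^{1/2}.\tag{12}$$

Here $H_\tau(\xi,\xi)\le G(\tau)$, while $B_\tau(\zeta,R_\tau)$ and $H_\tau(\zeta,\zeta)$ are $O(\alpha)$. So $B_\tau(\xi,\zeta)=O(\sqrt\alpha\,(M+\eta_i))$.

The derivative of $B_\tau(\xi,R_\tau)$ in $\tau$ is $(n-1)B_\tau(\xi,\zeta)$. Integrating from $\tau_1$ and using (11), we get

$$M=O(\eta_i)+O(\sqrt\alpha\,M).$$

For $\alpha_0$ small, this means $M=O(\eta_i)$. In particular $B_0(\xi,R)=O(\eta_i)$ and $H_0(\xi,\xi)=O(\eta_i^2)$. The forms $B_0$ and $H_0$ are unchanged when $i$ and $j$ are interchanged, so the same bounds hold for $\zeta$ with $\eta_j$. Now (12) at $\tau=0$ gives (9).

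*Step 3: summation.* Put

$$\chi_i=\frac{1\{K_i=1\}}{\mathbf P\{K_i=1\}}-\frac{1\{K_i=0\}}{\mathbf P\{K_i=0\}}.$$

Then $\mathbf E\psi\chi_i=s_i$ and $\mathbf E\psi\chi_i^2\le16\alpha$. For $i\neq j$ and $a,b\in\{0,1\}$, the multinomial formula gives

$$\mathbf P\{K_i=a,K_j=b\}=(1+O(1/n))\,\mathbf P\{K_i=a\}\,\mathbf P\{K_j=b\}.$$

Hence, by (10) and (9),

$$\mathbf E\psi\chi_i\chi_j=-B_0(\xi,\zeta)+O(\alpha/n)=O(\eta_i\eta_j).$$

Let $s^2=\sum s_i^2$ and $U=\sum s_i\chi_i$. Since $\sum\eta_i^2=s^2+\alpha$, we have

$$\mathbf E\psi U=s^2,\qquad\mathbf E\psi U^2=O\big(s^2(s^2+\alpha)\big).$$

The inequality $(\mathbf E\psi U)^2\le\alpha\,\mathbf E\psi U^2$ now gives $s^2=O(\alpha s^2+\alpha^2)$. For $\alpha_0$ small, this is (8).

*Step 4: the infimum.* In Lemma 3 write $\lambda_i=e^{\theta_i}$, with $\sum\theta_i=0$. Then

$$V(P_\lambda^n)=\mathbf E[(1-\psi)e^Z],\qquad Z=\sum_l\theta_{J_l}=\sum_i\theta_i(K_i-1).$$

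With $\sigma^2=\sum\theta_i^2$ we have $\mathbf EZ=0$, $\mathbf EZ^2=\sigma^2$ and $\mathbf EZ^4\le\sum\theta_i^4+3\sigma^4\le4\sigma^4$. Hölder's inequality gives $\mathbf E|Z|\ge\sigma/2$. Also $\mathbf E\psi|Z|\le\sqrt\alpha\,\sigma$. So for $\alpha_0\le1/16$,

$$\mathbf E[(1-\psi)|Z|]\ge\sigma/4.$$

By (7) and (8), $|\mathbf E\psi Z|\le C_1\alpha\sigma$ for an absolute constant $C_1$. For real $z$ and $0\le\varepsilon\le1$, minimizing on each half-line shows that

$$e^z\ge1+z+\varepsilon|z|-\varepsilon^2.$$

Taking $\varepsilon=4C_1\alpha$, we obtain

$$V(P_\lambda^n)\ge1-\alpha-C_1\alpha\sigma+\varepsilon\sigma/4-\varepsilon^2=1-\alpha-16C_1^2\alpha^2 .$$

This holds for every $\lambda$ with product one, and Lemma 3 finishes the proof. ∎

**Proof of Theorem 2.** For an exchange set $A$, the form in Lemma 2 satisfies $V(P_1,\dots,P_n)=\mathbf P\{(X,Y)\in A\}$. Lemma 4 gives the assertion when one sample is replaced. Applying it again to the other sample, and enlarging $C$, gives the assertion when both are replaced. Lemma 1 covers $\rho$ and $W_\infty$. ∎

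**Proof of Theorem 3.** Let $A$ be an exchange set, and let $A^*$ be the event $\{(X^*,Y^*)\in A\}$. We may assume $\mathbf P(A^*)>0$. Suppose that, conditionally on $A^*$, the points $X_1^*$ and $Y_1^*$ still have laws $\bar P_n$ and $\bar Q_n$. We claim that

$$\mathbf P\{(X,Y)\in A\}\ge\mathbf P(A^*).\tag{13}$$

Let $\prod\lambda_i=1$, and put $p_i=\mathrm dP_i/\mathrm d\bar P_n$ and $w=n^{-1}\sum\lambda_ip_i$. Since $n^{-1}\sum p_i=1$, concavity of the logarithm gives

$$\int\log w\,\mathrm d\bar P_n\ge n^{-1}\sum\log\lambda_i=0.$$

Define $w'$ in the same way from the $Q_j$ and weights $\lambda'$. Apply Lemma 3 to each sample in turn; by homogeneity, the total mass of $P_\lambda$ is immaterial in the second application. We get

$$\mathbf P\{(X,Y)\in A\}\ge\mathbf P(A^*)\inf_{\lambda,\lambda'}\mathbf E\Big[\prod_iw(X_i^*)\prod_jw'(Y_j^*)\Bigm|A^*\Big].$$

By the hypothesis on the marginals, the logarithm of the product has nonnegative conditional mean. Jensen's inequality gives (13).

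In (a), the conditional marginals are invariant under all isometries. The invariant probability measure is unique, so (13) applies.

In (b), take $A=\{nD_n\le k-1\}$ and suppose first that $\bar P_n$ is continuous. The event $A^*$ depends only on ranks, so it is independent of the pooled order statistics. The mean of the two conditional marginals is therefore $\bar P_n$. They are equal by symmetry, so (13) applies, and [9] evaluates $\mathbf P(A^*)$.

For a general average distribution function $F$, replace each observation $x$ by an independent uniform point of $[F(x-),F(x)]$. Both average laws become uniform on $[0,1]$. The original observations are recovered almost surely by the monotone map $F^{-1}$, so this replacement does not decrease $D_n$. ∎

The distances to the average measure studied in [16] are covered up to a quantization term. Let $q_n(\beta)$ and $q_n(\rho)$ be the infima of the distances from $\bar P_n$ to measures of the form $n^{-1}\sum_{j=1}^n\delta_{y_j}$.

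**Corollary.** *For arbitrary $P_1,\dots,P_n$ and $t\ge0$, with $\alpha=\mathbf P\{\rho(\mathbb P_n^*,\bar P_n)>t\}$,*

$$\mathbf E\beta(\mathbb P_n,\bar P_n)\le\mathbf E\beta(\mathbb P_n^*,\bar P_n)+2q_n(\beta),$$

$$\mathbf P\{\rho(\mathbb P_n,\bar P_n)>t+2q_n(\rho)\}\le\alpha+C\alpha^2 .$$

**Proof.** Take the $Y_j$ to be constants attaining $q_n$ within $\varepsilon$. Apply Theorem 1 or 2 to the first sample, use the triangle inequality twice, and let $\varepsilon\downarrow0$. ∎

## 2. Remarks and examples

The theorems transfer i.i.d. results together with their constants. For instance, suppose that both average measures are uniform on the unit square for each $n$. Then Theorem 1 and the i.i.d. limit of [2] give

$$\limsup_{n\to\infty}\frac n{\log n}\,\mathbf E\,T_{d^2}(\mathbb P_n,\mathbb Q_n)\le\frac1{2\pi},$$

with equality for i.i.d. points. In the same setting $q_n(\beta)=O(n^{-1/2})$, while $\mathbf E\beta(\mathbb P_n^*,\bar P_n)$ has order $(\log n/n)^{1/2}$ [1]. So the quantization term is negligible there. In any space, $q_n(\rho)\le t$ whenever $\alpha<1$ in the Corollary.

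Theorem 3(b) says that Smirnov's test with equal sample sizes keeps its level, for every $n$, under the sole hypothesis that the independent observations have equal average laws.

Inequality (13) contains the Egorychev–Falikman theorem on permanents (see [10]). Take $\bar P_n$ uniform on $\{1,\dots,n\}$, take the $Y_j$ equal to one constant, and let $A$ require the $X_i$ to be distinct. Then (13) reads $\operatorname{per}(P_i\{j\})\ge n!/n^n$.

Example 1 shows that the order $\alpha^2$ in Theorem 2 is optimal; we have not determined the best constant. Example 2 shows that the term $q_n(\beta)$ cannot simply be omitted from the Corollary. Example 3 shows that ordinary convexity cannot replace the exchange property.

**Example 1.** Let $S=\{0,1\}$ and $t=0$. Let $X_1=1$ with probability $p$, and let all the other variables be $0$. Then $\mathbf P\{\rho(\mathbb P_n,\mathbb Q_n)>0\}=p$, whereas $\alpha=1-(1-p/n)^n$. For fixed $0<\alpha<1-e^{-1}$, as $n\to\infty$,

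$$p\to-\log(1-\alpha)>\alpha+\alpha^2/2 .$$

**Example 2.** Let $\nu,\mu_1,\mu_2$ be uniform on $\{\pm1\}^2$, $\{(0,0,\pm1)\}$ and $\{(\pm1,\pm1,0)\}$ respectively, and let $S$ consist of these ten points. For a triple $v$ and a pair $z$ put

$$d(v,z)=1+(v_1z_1+v_2z_2+v_3z_1z_2)/6,$$

and let all other distances between distinct points be $1$. All these distances lie in $[2/3,4/3]$, so $d$ is a metric and $\beta$ is its transportation distance. Checking the six ways of assigning two points of $\{\pm1\}^2$ to each of two triples $v,w$ gives

$$\beta\big(\tfrac12(\delta_v+\delta_w),\nu\big)=1-\|v-w\|_\infty/12 .$$

The integral of $\|v-w\|_\infty$ against $(\mu_1-\mu_2)^{\otimes2}$ is $1+\frac32-2=\frac12$. Take $n=2$ and $P_i=(1-\varepsilon)\nu+\varepsilon\mu_i$. Since $\beta(\bar P_2,\nu)=O(\varepsilon)$, the averaging identity in the proof of Theorem 1 gives

$$\mathbf E\beta(\mathbb P_2^*,\bar P_2)-\mathbf E\beta(\mathbb P_2,\bar P_2)=-\varepsilon^2/96+O(\varepsilon^3),$$

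which is negative for small $\varepsilon$.

**Example 3.** As in the third example of [16], let $X_i$ be uniform on $I_i=(2i-2,2i-1)$. The functional

$$\Phi(P)=\sum_{i=1}^n\sup_{x\in I_i}\big(2P\{x\}-P(I_i)\big)^+$$

is convex, and $\Phi(\mathbb P_n)=1$ almost surely. But $\Phi(\mathbb P_n^*)$ is almost surely the proportion of intervals containing exactly one point. Its mean tends to $e^{-1}$, and $\mathbf P\{\Phi(\mathbb P_n^*)\ge1\}=n!/n^n\to0$. So neither Theorem 1 nor Theorem 2 extends to all convex functionals of the empirical measure.
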